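\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\def\ra{\rangle}
\def\la{\langle}
\def\epsilon{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar{x}}
\def\ph{\varphi}
\def\h{\hfill\square}
\def\ri{\operatorname{ri}}
\def\epi{\operatorname{epi}}
\def\dom{\operatorname{dom}}
\def\rge{\operatorname{rge}}
\def\spn{\operatorname{span}}
\def\dist{\operatorname{dist}}
\def\vol{\operatorname{vol}}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
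{\bf Nearly Convex Kuhn--Tucker Value Functions\\ and Ellipsoidal Objectives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The Kuhn--Tucker value function of a parametric problem is its optimal value function restricted to the parameters that admit a Lagrange multiplier. In finite dimensions, results of Huy, Nam, and Yen imply that it is nearly convex when the data are nearly convex, a relative interior condition holds, and the optimal value function is proper. We determine how far this extends to an infinite-dimensional separable reflexive space, for convex objectives whose derivative is a bijection that is locally uniformly continuous together with its inverse. Such an objective has a nearly convex Kuhn--Tucker value function under all continuous linear equality constraints if and only if it is a function of the distance to a point in some equivalent Hilbert norm. Every other objective in the class fails for a generic compact constraint operator. If one scalar linear inequality is also allowed, then every objective in the class fails for some constraint system.}

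\section{Introduction}

A set is {\em nearly convex} if it has a dense convex subset, and a function is nearly convex if its epigraph is. The notion goes back to Minty's theorem on maximal monotone operators in $\R^n$ \cite{Minty}. Its calculus and its use in duality were developed in \cite{bkw,mmw,NTY}. Huy, Nam, and Yen \cite[Theorem~5.2]{HNY} proved that an optimal value function $\mu$ with nearly convex data is nearly convex under a relative interior qualification condition. They then derived strong duality from the existence of subgradients of $\mu$, which are the Lagrange multipliers.

These two parts of their theory can be combined in one statement. Define the {\em Kuhn--Tucker value function}
\begin{equation}\label{nu}
\nu(y)=\begin{cases}\mu(y)&\mbox{if }\partial\mu(y)\neq\emptyset,\\ \infty&\mbox{otherwise}.\end{cases}
\end{equation}
If $\mu$ is a proper nearly convex function on $\R^n$, then $\dom\partial\mu$ contains $\ri(\dom\mu)$ by \cite[Proposition~5.4]{NTY}, so $\nu$ is nearly convex by the restriction rule \cite[Corollary~3.6]{HNY}. Thus one convex set of parameters with multipliers approximates all the others, both in position and in optimal value. Convexity of $\nu$ cannot be expected even for convex data, since $\dom\partial\mu$ may be nonconvex; see \cite{mmw}.

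Infinite-dimensional versions of near convexity are studied in \cite{LMN,LMNW}. In particular, \cite[Theorem~4.4]{LMNW} extends \cite[Theorem~5.2]{HNY} to constraint mappings whose graphs have interior points. This excludes the basic problem
\begin{equation}\label{P}
\mu_A(y)=\inf\{\ph(x)\;|\;Ax=y\},\ \; y\in Y,
\end{equation}
where $A\colon X\to Y$ is a continuous linear operator between Banach spaces and $\ph$ is a continuous convex function. The qualification conditions of \cite[Theorems~5.2 and~7.3]{HNY}, read literally, hold for \eqref{P} at every feasible $y$, because all the sets involved are affine. Two favorable cases are classical. If $\rge A$ is closed, then multipliers exist wherever $\mu_A$ is finite. If $\ph$ is the square of a Hilbert norm, then $\dom\partial\mu_A$ is a linear subspace for every $A$. In applications the objective is often fixed, while the operator changes from one problem to the next. So we ask for which objectives the Kuhn--Tucker value function $\nu_A$ of \eqref{P} is nearly convex for every $A$.

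We answer this question for {\em regular} objectives on an infinite-dimensional separable reflexive space (Definition~\ref{reg}). The class includes the $p$th powers of the $L^p$ norms for $1<p<\infty$ and all strongly convex $C^2$ functions on a Hilbert space. Theorem~\ref{main} shows that $\nu_A$ is always nearly convex exactly when $\ph$ is a function of the distance to a point in some equivalent Hilbert norm. For any other regular objective, near convexity fails for a residual set of compact operators. By Theorem~\ref{ineq}, no regular objective retains the property once a single scalar linear inequality is allowed.

To disprove convexity it would suffice to exhibit one segment along which multipliers are lost. A dense convex subset can avoid such a segment, so we have to destroy all the segments of an open family with the same operator. This is done in Theorem~\ref{generic}: for a generic compact operator, a linear combination of Kuhn--Tucker points is a Kuhn--Tucker point only when a linear relation between the derivatives forces it to be one. At the remaining combinations, the theorem gives a lower bound for the error of approximate multipliers that tends to zero as slowly as we please.

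Several earlier results are related to ours. Subdifferential domains of proper lower semicontinuous convex functions are dense in the effective domain \cite{BR} and, in reflexive spaces, virtually convex \cite{R1970}. In inverse problems, the existence of a multiplier for \eqref{P} is called the source condition \cite{BO}, and we measure its violation by the distance function of Hofmann \cite{Hofmann}. The closest characterization that we know is the converse of the representer theorem \cite{AMP,DS}. It singles out the radial objectives on a given Hilbert space by requiring a solution in $\rge A^*$ for all $A$ of finite rank. Here no inner product is given, and operators of finite rank impose no condition. Mart\'in \cite{Martin} built a special nonreflexive norm whose norm-attaining functionals contain no segment with linearly independent endpoints. Theorem~\ref{lp} gives an analogous conclusion for minimum norm problems in $\ell^p$, $1<p<\infty$, $p\ne2$. As for the methods, our category argument is in the spirit of Mycielski \cite{Myc}, the combination of nets and volume estimates comes from the local theory of Banach spaces, and the last step of the characterization is Blaschke's theorem on shadow boundaries.

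Section~2 collects the definitions and translates the near convexity of $\nu_A$ into a property of the set of Kuhn--Tucker points. Section~3 describes this set for generic compact operators. Section~4 contains the characterization and its consequences. Section~5 treats $\ell^p$ and gives two examples that mark the limits of the characterization.

All spaces are real. From now on, $X$ is an infinite-dimensional separable reflexive Banach space. We write $\mathcal K(X,Y)$ for the Banach space of compact operators from $X$ to $Y$, and $\B$ for the closed unit ball of $\ell^2$. A set is {\em residual} if its complement is meager. Products carry the maximum of the norms of their factors.

\section{Preliminaries on Kuhn--Tucker Value Functions}

This section introduces the two classes of objectives used in the paper and records the elementary properties of problem \eqref{P}.

\begin{Definition}\label{reg}{\rm Let $\ph\colon X\to\R$ be a convex function.
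\begin{enumerate}
\item We call $\ph$ {\em regular} if it is Fr\'echet differentiable, its derivative $J=\nabla\ph\colon X\to X^*$ is a bijection, and both $J$ and $J^{-1}$ are uniformly continuous on some neighborhood of each point.
\item We call $\ph$ {\em ellipsoidal} if $\ph(x)=g(|x-\ox|)$ for all $x\in X$, where $\ox\in X$, $|\cdot|$ is an equivalent Hilbert norm on $X$, and $g\colon[0,\infty)\to\R$.
\end{enumerate}}
\end{Definition}

On a Hilbert space, a strongly convex function with locally Lipschitz gradient is regular, since $J$ is onto and $J^{-1}$ is Lipschitz. If $X$ is uniformly convex and uniformly smooth, then $\|x\|^p/p$ is regular for $1<p<\infty$. Indeed, $J$ and $J^{-1}$ are then duality mappings of $X$ and $X^*$, which are uniformly continuous on bounded sets; see \cite{Cio}. Every regular function is strictly convex because $J$ is injective.

\begin{Lemma}\label{growth} Let $\ph$ be regular. For every $x\in X$ and $\epsilon>0$ there exists $\delta>0$ such that
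\begin{equation}\label{gr}
\ph(u)-\ph(x)-\la Jx,u-x\ra\geq\delta\big(\|u-x\|-\epsilon\big)\ \;\mbox{for all }u\in X.
\end{equation}
In particular, $\ph-z$ has bounded sublevel sets for every $z\in X^*$.
\end{Lemma}
{\bf Proof.} Choose $\delta>0$ such that $\|J^{-1}w-x\|\leq\epsilon$ whenever $\|w-Jx\|\leq\delta$. Given $u$, take a unit vector $e\in X^*$ with $\la e,u-x\ra=\|u-x\|$ and put $v=J^{-1}(Jx+\delta e)$. The gradient inequalities at $v$ and at $x$ give
\begin{equation*}
\ph(u)\geq\ph(v)+\la Jx+\delta e,u-v\ra\geq\ph(x)+\la Jx,u-x\ra+\delta\la e,u-v\ra.
\end{equation*}
Since $\|v-x\|\leq\epsilon$, this implies \eqref{gr}. For the last statement take $x=J^{-1}z$. $\h$

\medskip
Let $\ph$ be regular and let $A\colon X\to Y$ be a continuous linear operator into a Banach space. By Lemma~\ref{growth}, the sublevel sets of $\ph$ are weakly compact. Hence the infimum in \eqref{P} is attained for every $y\in\rge A$, and $\mu_A$ is proper, convex, and lower semicontinuous. In particular, there is never a duality gap, and only the existence of multipliers is at issue. The set of {\em Kuhn--Tucker points} is
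\begin{equation*}
S_A=\{x\in X\;|\;Jx\in\rge A^*\}.
\end{equation*}
If $x$ solves \eqref{P}, then $y^*\in\partial\mu_A(y)$ if and only if $x$ minimizes $\ph-A^*y^*$ on $X$, that is, $Jx=A^*y^*$. Conversely, every $x\in S_A$ solves \eqref{P} for $y=Ax$. Therefore,
\begin{equation}\label{domS}
\dom\partial\mu_A=A(S_A)\ \;\mbox{and}\ \;\nu_A(y)=\inf\{\ph(x)\;|\;Ax=y,\;x\in S_A\}.
\end{equation}

\begin{Lemma}\label{crit} Let $\mu$ be a proper convex function on a Banach space. The function $\nu$ in \eqref{nu} is nearly convex if and only if there is a convex set $C\subset\dom\partial\mu$ such that every $y\in\dom\partial\mu$ is the limit of a sequence $\{y_n\}\subset C$ with $\limsup\mu(y_n)\leq\mu(y)$.
\end{Lemma}
{\bf Proof.} If $\epi\nu$ has a dense convex subset, let $C$ be its projection and approximate the point $(y,\mu(y))$. Conversely, given $C$, the set $(\epi\mu)\cap(C\times\R)$ is a convex subset of $\epi\nu$. It is dense, because $(y_n,\max\{\lambda,\mu(y_n)\})\to(y,\lambda)$ for $(y,\lambda)\in\epi\nu$. $\h$

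\medskip
The next proposition moves the question from the parameter space to $X$.

\begin{Proposition}\label{transfer} Let $\ph$ be regular and let $A$ be injective. Then $S_A$ is dense in $X$, and $\nu_A$ is nearly convex if and only if $S_A$ is nearly convex.
\end{Proposition}
{\bf Proof.} Since $X$ is reflexive and $A$ is injective, $\rge A^*$ is dense in $X^*$. So $S_A=J^{-1}(\rge A^*)$ is dense in $X$. Note also that $\mu_A(Ax)=\ph(x)$ for all $x\in X$.

If $C_0$ is a dense convex subset of $S_A$, then $C=A(C_0)$ satisfies the condition of Lemma~\ref{crit}, by the continuity of $A$ and $\ph$. Conversely, let $C$ satisfy that condition. Then $C_0=A^{-1}(C)$ is a convex subset of $S_A$. Take $x\in S_A$ with $Jx=A^*y^*$, and choose $x_n\in C_0$ with $Ax_n\to Ax$ and $\limsup\ph(x_n)\leq\ph(x)$. We have $\la Jx,x_n-x\ra=\la y^*,Ax_n-Ax\ra\to0$. Thus \eqref{gr} gives $\limsup\|x_n-x\|\leq\epsilon$ for every $\epsilon>0$, and $C_0$ is dense in $S_A$. $\h$

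\medskip
We shall also use the following theorem of Blaschke \cite{Blaschke}. It needs no further smoothness of the boundary; see \cite{Marchaud} and the survey \cite{Soltan}. The {\em shadow boundary} of a convex body $K$ in a direction $u\ne0$ is the set of points of $K$ that lie on a supporting line parallel to $u$.

\begin{Theorem}\label{Bl} Let $K\subset\R^3$ be a strictly convex body with $C^1$ boundary. If each shadow boundary of $K$ lies in a plane, then $K$ is an ellipsoid.
\end{Theorem}

\section{Lagrange Multipliers under Generic Compact Constraints}

In this section, we find all linear relations among the Kuhn--Tucker points of a generic compact operator. The main step is a general position lemma, which replaces a transversality theorem for mappings that are only uniformly continuous. Its proof uses a net whose size does not depend on the number of directions in which we perturb.

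\begin{Lemma}\label{position} Let $Z$ be an infinite-dimensional Banach space, let $D\subset Z^k\times\R^k$ be closed and bounded, and let $M\colon D\to Z$ be bounded and uniformly continuous. Suppose that there is $\kappa>0$ such that
\begin{equation}\label{kappa}
\dist\big(M(z,t),\spn\{z_1,\dots,z_k\}\big)\geq\kappa\ \;\mbox{for all }(z,t)\in D.
\end{equation}
Then for every injective linear mapping $T_0\colon\R^m\to Z$ and every $\epsilon>0$ there is a linear mapping $T\colon\R^m\to Z$ with $\|T-T_0\|\leq\epsilon$ such that
\begin{equation*}
M(z,t)\notin\rge T\ \;\mbox{whenever }(z,t)\in D\mbox{ and }z_1,\dots,z_k\in\rge T.
\end{equation*}
\end{Lemma}
{\bf Proof.} Equip $\R^m$ with the Euclidean norm. After decreasing $\epsilon$, we find $\alpha,\beta>0$ such that every $T$ with $\|T-T_0\|\leq\epsilon$ satisfies $\alpha\|c\|\leq\|Tc\|\leq\beta\|c\|$ for all $c\in\R^m$. For such $T$, call $(a,c,t)\in(\R^m)^k\times\R^m\times\R^k$ a {\em witness} if
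\begin{equation*}
(Ta,t)\in D\ \;\mbox{and}\ \;M(Ta,t)=Tc,\quad\mbox{where }Ta=(Ta_1,\dots,Ta_k).
\end{equation*}
We must find $T$ with no witness. Let $Q$ be the set of all witnesses of all these mappings; we may assume that it is nonempty. The set $Q$ is bounded, because $D$ and $M$ are bounded and $\alpha>0$. By \eqref{kappa},
\begin{equation}\label{gamma}
\dist\big(c,\spn\{a_1,\dots,a_k\}\big)\geq\gamma:=\kappa/\beta\ \;\mbox{for all }(a,c,t)\in Q.
\end{equation}

Put $\rho=2^{-m-1}$ and $\eta=\epsilon\gamma\rho/2$. Choose $\delta>0$ such that $2\beta\delta<\eta$ and
\begin{equation}\label{uc}
\|M(z,t)-M(z',t')\|\leq\eta
\end{equation}
for all $(z,t),(z',t')\in D$ with $\|z-z'\|\leq2\beta\delta$ and $\|t-t'\|\leq2\delta$. Cover $Q$ by finitely many closed balls of radius $\delta$ with centers $q_1,\dots,q_N\in Q$. Only now choose an integer $L\geq1$ with $2^L>N$ and a subspace $V\subset Z$ of dimension $L$. Let $\mathcal B$ be the closed ball of radius $\epsilon$ about the origin in the $mL$-dimensional space of linear mappings from $\R^m$ to $V$, and define
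\begin{equation*}
W_j=\big\{E\in\mathcal B\;\big|\;T_0+E\mbox{ has a witness at distance at most }\delta\mbox{ from }q_j\big\}.
\end{equation*}
These sets are closed, since $D$ is closed, $M$ is continuous, and the witnesses in question range over a compact ball. It suffices to prove that
\begin{equation}\label{volume}
\vol W_j\leq2^{-L}\vol\mathcal B,\quad j=1,\dots,N.
\end{equation}
Indeed, then some $E\in\mathcal B$ lies in none of the sets $W_j$, and $T_0+E$ has no witness.

Fix $j$ and write $q_j=(a,c,t)$. By \eqref{gamma}, there is a unit vector $u\in\R^m$ orthogonal to $a_1,\dots,a_k$ with $\la u,c\ra\geq\gamma$. For $v\in V$ let $E_v=\la u,\cdot\ra v$, so that $\|E_v\|=\|v\|$. We claim that
\begin{equation}\label{sep}
\big[E,E'\in W_j\ \mbox{and}\ E-E'=E_v\big]\ \Longrightarrow\ \|v\|<\epsilon\rho.
\end{equation}
Let $(b,d,s)$ and $(b',d',s')$ be witnesses of $T=T_0+E$ and $T'=T_0+E'$ at distance at most $\delta$ from $q_j$. The choice of $u$ gives $Ta=T'a$. Hence $\|Tb-T'b'\|\leq2\beta\delta$, and also $\|s-s'\|\leq2\delta$. By \eqref{uc} we get $\|Td-T'd'\|\leq\eta$. Consequently,
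\begin{equation*}
\gamma\|v\|\leq\|Tc-T'c\|\leq\eta+2\beta\delta<2\eta=\epsilon\gamma\rho,
\end{equation*}
which proves \eqref{sep}.

Take a maximal family $v_1,\dots,v_P$ in $\{v\in V\;|\;\|v\|\leq\epsilon\}$ with mutual distances at least $\epsilon\rho$. The balls of radius $\epsilon\rho$ about these points cover that set, so $P\geq\rho^{-L}$. By \eqref{sep}, the translates $W_j+E_{v_i}$ are pairwise disjoint. They all lie in $2\mathcal B$, and thus
\begin{equation*}
\vol W_j\leq\rho^L\,2^{mL}\vol\mathcal B=2^{-L}\vol\mathcal B.
\end{equation*}
This is \eqref{volume}. $\h$

\medskip
For $A\in\mathcal K(X,\ell^2)$, $x\in X$, and $j\in\N$, let
\begin{equation*}
d_A(x,j)=\inf\big\{\|Jx-A^*y^*\|\;\big|\;\|y^*\|\leq j\big\}
\end{equation*}
be the least error in the Kuhn--Tucker equation over multipliers of norm at most $j$. It vanishes for large $j$ if $x\in S_A$. If $A$ is injective, then it tends to zero for every $x$.

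\begin{Theorem}\label{generic} Let $\ph$ be regular and let $\{r_j\}$ be any sequence of positive numbers tending to zero. Then there is a residual set $\mathcal G\subset\mathcal K(X,\ell^2)$ of injective operators with the following property. If $A\in\mathcal G$, $k\in\N$, $x_1,\dots,x_k\in S_A$, and $x\in\spn\{x_1,\dots,x_k\}$, then exactly one of the following assertions holds:
\begin{enumerate}
\item $Jx\in\spn\{Jx_1,\dots,Jx_k\}$, and hence $x\in S_A$.
\item $d_A(x,j)>r_j$ for infinitely many $j$, and hence $x\notin S_A$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} The space $Z=X^*$ is separable, and $A\mapsto T=A^*$ is an isometry of $\mathcal K(X,\ell^2)$ onto $\mathcal K(\ell^2,Z)$. We work in the latter space. Let $P_m$ be the projection of $\ell^2$ onto the span $\R^m$ of the first $m$ unit vectors. For compact $T$ we have $\|TP_m-T\|\to0$.

For each $k$, the mapping
\begin{equation*}
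M(z,t)=J\Big(\sum_{i=1}^kt_iJ^{-1}z_i\Big),\ \;(z,t)\in Z^k\times\R^k,
\end{equation*}
is bounded and uniformly continuous near each point, by regularity. So $Z^k\times\R^k$ is covered by countably many closed balls on each of which $M$ is bounded and uniformly continuous. For $l\in\N$, intersect these balls with the closed set
\begin{equation*}
\bigcap_{s\in\R^k}\Big\{(z,t)\;\Big|\;\Big\|M(z,t)-\sum_{i=1}^ks_iz_i\Big\|\geq\frac1l\Big\}.
\end{equation*}
As $k$ and $l$ vary, we obtain countably many sets $D$ to which Lemma~\ref{position} applies. They cover all the points $(z,t)$ with $M(z,t)\notin\spn\{z_1,\dots,z_k\}$.

For such a set $D$ and $n\in\N$, let $\mathcal F(D,n)$ consist of all $T\in\mathcal K(\ell^2,Z)$ for which there are $a\in(n\B)^k$ and $t\in\R^k$ with
\begin{equation}\label{F}
(Ta,t)\in D\ \;\mbox{and}\ \;\dist\big(M(Ta,t),T(j\B)\big)\leq r_j\ \mbox{ for all }j\geq n.
\end{equation}
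We first show that $\mathcal F(D,n)$ is closed. Let $T_l\to T$, where $T_l$ satisfies \eqref{F} with $(a^l,t^l)$. Along a subsequence, $a^l\to a$ weakly and $t^l\to t$. The compactness of $T$ gives $T_la^l\to Ta$ in norm, so $(Ta,t)\in D$. The inequalities in \eqref{F} pass to the limit because
\begin{equation*}
\big|\dist(w,T(j\B))-\dist(w',T_l(j\B))\big|\leq\|w-w'\|+j\|T-T_l\|.
\end{equation*}

Next, we show that $\mathcal F(D,n)$ has empty interior. Since $Z$ is infinite-dimensional, the operators $T_0P_m$, where $m\in\N$ and $T_0\colon\R^m\to Z$ is injective, are dense in $\mathcal K(\ell^2,Z)$. Let $T$ be the mapping given by Lemma~\ref{position} for $T_0$ and an arbitrary $\epsilon>0$. If $TP_m$ satisfied \eqref{F}, then $M(TP_ma,t)$ would belong to the closed subspace $\rge T$, because $r_j\to0$. This contradicts the lemma, so $TP_m\notin\mathcal F(D,n)$.

Finally, for $w\in Z$ and $n\in\N$, the set $\{T\;|\;\dist(w,\rge T)<1/n\}$ is open. It is dense, since it contains all the operators $TP_m+s\la e_{m+1},\cdot\ra w$ with $s\ne0$. Letting $w$ run through a countable dense set, we see that the operators with dense range form a residual set.

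Let $\mathcal G$ consist of all $A$ such that $A^*$ has dense range and belongs to none of the sets $\mathcal F(D,n)$. Then $\mathcal G$ is residual and its elements are injective. Take $A\in\mathcal G$, $x_i\in S_A$, and $x=\sum t_ix_i$. Write $z_i=Jx_i=A^*a_i$, so that $Jx=M(z,t)$. If (a) fails, then $(z,t)$ lies in one of the sets $D$. If (b) failed as well, then $A^*\in\mathcal F(D,n)$ for large $n$, which is a contradiction. Clearly, (a) and (b) exclude each other. $\h$

\medskip
In case (a), the point $x$ is a Kuhn--Tucker point for every operator that has $x_1,\dots,x_k$ as Kuhn--Tucker points. So this alternative cannot be removed by any choice of the operator.

\section{Near Convexity and Ellipsoidal Objectives}

This section identifies the regular objectives whose Kuhn--Tucker value functions are always nearly convex. We start with the geometric consequence of having alternative (a) along every segment.

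\begin{Proposition}\label{rigid} Let $\ph$ be regular. Suppose that the functionals
\begin{equation}\label{three}
Jx,\quad Jx',\quad J\big((1-t)x+tx'\big)
\end{equation}
are linearly dependent for all $x,x'\in X$ and $t\in[0,1]$. Then $\ph$ is ellipsoidal.
\end{Proposition}
{\bf Proof.} After a translation and the addition of a constant, we have $J0=0$ and $\ph(0)=0$. Fix a three-dimensional subspace $X_0$ of $X$, and let $J_0\colon X_0\to X_0^*$ be the derivative of the restriction of $\ph$ to $X_0$. It is continuous, and it is injective by strict convexity. It is onto, because $\ph-z$ attains its minimum on $X_0$ for every $z\in X^*$ by Lemma~\ref{growth}. By invariance of domain, $J_0$ is a homeomorphism. For $u\in X_0\setminus\{0\}$ put
\begin{equation*}
\Gamma(u)=\{x\in X_0\;|\;\la Jx,u\ra=0\}=J_0^{-1}(u^\perp).
\end{equation*}

We claim that $\Gamma(u)$ is a plane through the origin. Let $x,x'\in\Gamma(u)$ be such that $J_0x$ and $J_0x'$ are linearly independent. Then so are $Jx$ and $Jx'$, and the third functional in \eqref{three} is a combination of them. Thus $[x,x']\subset\Gamma(u)$. Since $u^\perp$ has dimension two and $J_0$ is a homeomorphism, such pairs are dense in $\Gamma(u)\times\Gamma(u)$. The closed set $\Gamma(u)$ is therefore convex. Each line in $X_0$ parallel to $u$ meets $\Gamma(u)$ exactly once, at the minimizer of $\ph$ on that line. So $\Gamma(u)$ is the graph of a real function on a plane complementary to $u$. A function with a convex graph is affine, and $0\in\Gamma(u)$. This proves the claim.

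For $\lambda>0$, the set $K_\lambda=\{x\in X_0\;|\;\ph(x)\leq\lambda\}$ is a strictly convex body with $C^1$ boundary. Its shadow boundary in the direction $u$ is the part of its boundary that lies in $\Gamma(u)$. By Theorem~\ref{Bl},
\begin{equation*}
K_\lambda=\{x\in X_0\;|\;\la B_\lambda(x-c_\lambda),x-c_\lambda\ra\leq1\}
\end{equation*}
for some $c_\lambda\in X_0$ and some symmetric positive definite $B_\lambda\colon X_0\to X_0^*$. The shadow boundary of this ellipsoid is an ellipse in the plane $\la B_\lambda u,x-c_\lambda\ra=0$. Hence
\begin{equation*}
\Gamma(u)=\{x\in X_0\;|\;\la B_\lambda u,x-c_\lambda\ra=0\}\ \;\mbox{for all }u\neq0.
\end{equation*}
All these planes contain the origin, so $c_\lambda=0$. Then $B_\lambda u$ and $B_1u$ have the same kernel, which means that every $u\ne0$ is an eigenvector of $B_1^{-1}B_\lambda$. It follows that $K_\lambda$ is a positive multiple of $K_1$.

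Let $|\cdot|$ be the Minkowski functional of $\{x\in X\;|\;\ph(x)\leq1\}$, which is a bounded convex neighborhood of the origin. Its restriction to each three-dimensional subspace is a Euclidean norm. So it is an equivalent norm on $X$ that satisfies the parallelogram law. Suppose that $|x|=|x'|>0$. Choose $X_0$ containing $x$ and $x'$, and let $\lambda=\ph(x)$. The boundary of $K_\lambda$ is a $|\cdot|$-sphere of $X_0$ centered at the origin, and it contains $x$. Thus it contains $x'$, and $\ph(x')=\ph(x)$. Therefore, $\ph$ is a function of $|x|$. $\h$

\medskip
We can now prove the main result.

\begin{Theorem}\label{main} Let $\ph$ be a regular function on an infinite-dimensional separable reflexive Banach space $X$. The following assertions are equivalent:
\begin{enumerate}
\item $\ph$ is ellipsoidal.
\item $\nu_A$ is convex for every continuous linear operator $A$ from $X$ to a Banach space.
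\item $\nu_A$ is nearly convex for every continuous linear operator $A$ from $X$ to a Banach space.
\item The set of $A\in\mathcal K(X,\ell^2)$ for which $\nu_A$ is nearly convex is not meager.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Suppose that (a) holds, and let $B\colon X\to X^*$ be the Riesz mapping of $|\cdot|$. Since $\ph$ is symmetric about $\ox$, we have $J\ox=0$. For $x\ne\ox$, the functional $Jx$ vanishes on the tangent space at $x$ of the sphere with center $\ox$, while $\la Jx,x-\ox\ra\geq\ph(x)-\ph(\ox)>0$. Hence $Jx$ is a positive multiple of $B(x-\ox)$, and so
\begin{equation*}
S_A=\ox+B^{-1}(\rge A^*).
\end{equation*}
By \eqref{domS}, $\nu_A$ is the restriction of the convex function $\mu_A$ to an affine set. This proves (b). It is clear that (b) implies (c), and (c) implies (d) by the Baire category theorem.

Suppose that (d) holds. Then $\nu_A$ is nearly convex for some $A$ in the set $\mathcal G$ of Theorem~\ref{generic}, taken with $r_j=1/j$. By Proposition~\ref{transfer}, $S_A$ contains a convex set $C$ that is dense in $X$. For $x,x'\in C$ and $t\in[0,1]$ we have $(1-t)x+tx'\in S_A$. So Theorem~\ref{generic} shows that the functionals \eqref{three} are linearly dependent. Linearly dependent triples form a closed set and $J$ is continuous, so the same is true for all $x,x'\in X$. Now (a) follows from Proposition~\ref{rigid}. $\h$

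\medskip
In particular, if $X$ is not isomorphic to a Hilbert space, then no regular objective satisfies (c). For minimum norm problems we obtain an isometric statement.

\begin{Corollary} Let $X$ be infinite-dimensional, separable, uniformly convex, and uniformly smooth, and let $\ph(x)=\|x\|^2/2$. Then $\nu_A$ is nearly convex for every $A\in\mathcal K(X,\ell^2)$ if and only if $\|\cdot\|$ is a Hilbert norm.
\end{Corollary}
{\bf Proof.} If $\ph$ is ellipsoidal, then its center is its minimizer $0$, and $\|\cdot\|$ is constant on the unit sphere of $|\cdot|$. So $\|\cdot\|$ is a multiple of $|\cdot|$. The converse is obvious, and it remains to apply Theorem~\ref{main}. $\h$

\medskip
The model of \cite[Theorem~7.3]{HNY} also allows a geometric constraint $x\in\Theta$. A half-space is enough to rule out the ellipsoidal objectives as well. The equality $A(\operatorname{int}\Theta)=\rge A$ below says that every feasible problem has a strictly feasible point.

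\begin{Theorem}\label{ineq} Let $\ph$ be any regular function on $X$. Then there exist $A\in\mathcal K(X,\ell^2)$ and a set $\Theta$, which is either $X$ or a closed half-space, such that $A(\operatorname{int}\Theta)=\rge A$ and the Kuhn--Tucker value function associated with
\begin{equation*}
\mu(y)=\inf\{\ph(x)\;|\;Ax=y,\;x\in\Theta\}
\end{equation*}
is not nearly convex.
\end{Theorem}
{\bf Proof.} If $\ph$ is not ellipsoidal, take $\Theta=X$ and use Theorem~\ref{main}. Otherwise, after a translation, $\ph(x)=g(|x|)$. By regularity, $g$ is an increasing homeomorphism of $[0,\infty)$ onto $[g(0),\infty)$ with a positive derivative on $(0,\infty)$. The same then holds for $g_0(s)=g(\sqrt{2s})$. Write $X$ as an orthogonal sum $H\oplus\R$, fix a unit vector $e\in H$, and define
\begin{equation*}
\ph_0(u)=\tfrac12|u|^2+\tfrac12\max\{0,\la e,u\ra\}^2,\ \;u\in H.
\end{equation*}
This function is strongly convex with Lipschitz gradient, so it is regular. It is not ellipsoidal, because it is not symmetric about its minimizer $0$. By Theorems~\ref{generic} and~\ref{main}, there is an injective $A_0\in\mathcal K(H,\ell^2)$ such that the Kuhn--Tucker value function associated with $\mu_0(y)=\inf\{\ph_0(u)\;|\;A_0u=y\}$ is not nearly convex.

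Put $A(u,t)=A_0u$ and $\Theta=\{(u,t)\;|\;t\geq\la e,u\ra\}$. Then $A(\operatorname{int}\Theta)=\rge A=\rge A_0$, and minimization in $t$ gives
\begin{equation*}
\mu(A_0u)=g_0(\ph_0(u))=g_0(\mu_0(A_0u))\ \;\mbox{for all }u\in H.
\end{equation*}
Thus $g_0\circ\ph_0$ is convex, and $y^*\in\partial\mu(A_0u)$ if and only if $A_0^*y^*\in\partial(g_0\circ\ph_0)(u)$. For $u\ne0$, the last set consists of one positive multiple of $\nabla\ph_0(u)$. Moreover, $0\in\partial\mu(0)\cap\partial\mu_0(0)$. Therefore, $\dom\partial\mu=\dom\partial\mu_0$. Since $g_0$ is an increasing homeomorphism, the condition of Lemma~\ref{crit} is the same for $\mu$ and $\mu_0$. So it fails for $\mu$. $\h$

\section{Minimum Norm Problems and Two Limiting Examples}

In this section, we look at the weaker requirement that only the set $\dom\partial\mu_A$ be nearly convex, and then at the role of differentiability. For the norms of $\ell^p$, even the weaker requirement fails.

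\begin{Theorem}\label{lp} Let $1<p<\infty$, $p\ne2$, and let $\ph(x)=\|x\|_p^p/p$ on $X=\ell^p$. For all $A$ in a residual subset of $\mathcal K(\ell^p,\ell^2)$, every convex subset of $\dom\partial\mu_A$ lies on a line through the origin, and $\dom\partial\mu_A$ is not nearly convex.
\end{Theorem}
{\bf Proof.} We first show that, for a residual set of $T\in\mathcal K(\ell^2,X^*)$, the range of $T$ contains no two nonzero sequences with disjoint supports. Let $\mathcal F_n$ be the set of $T$ for which $T(n\B)$ contains two unit vectors with disjoint supports. It is closed, by the weak compactness argument used for $\mathcal F(D,n)$. Every compact operator is a limit of operators $T_0P_m$ such that all the $m\times m$ minors of the $2m\times m$ matrix given by the first $2m$ coordinates of $T_0$ are nonzero. A nonzero element of $\rge T_0$ then has at most $m-1$ zeros among these coordinates, so any two such elements have intersecting supports. Hence $\mathcal F_n$ is nowhere dense.

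Now let $A$ belong to the set $\mathcal G$ of Theorem~\ref{generic}, taken with $r_j=1/j$, and let $A^*\notin\bigcup_n\mathcal F_n$. Suppose that $[x,x']\subset S_A$ for some linearly independent $x,x'$. Since $J$ is injective, odd, and positively homogeneous of degree $s=p-1$, the functionals $Jx$ and $Jx'$ are linearly independent too. Put $l_i(t)=(1-t)x_i+tx'_i$. The coordinates of $J((1-t)x+tx')$ are
\begin{equation*}
f_i(t)=|l_i(t)|^{s}\operatorname{sign}l_i(t),\ \;t\in[0,1].
\end{equation*}
By Theorem~\ref{generic}, $J((1-t)x+tx')=\alpha(t)Jx+\beta(t)Jx'$ for some real functions $\alpha$ and $\beta$. So any three of the functions $f_i$ are linearly dependent.

Suppose that three of the functions $l_i$, say $l_1,l_2,l_3$, are nonzero and pairwise nonproportional. On an interval where none of them vanishes, the quotients $w_i=l_i'/l_i$ are pairwise distinct at every point, and $f_i'=sw_if_i$, $f_i''=s(s-1)w_i^2f_i$. The Wronskian of $f_1,f_2,f_3$ is then
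\begin{equation*}
s^2(s-1)f_1f_2f_3\,(w_2-w_1)(w_3-w_1)(w_3-w_2)\neq0,
\end{equation*}
which is impossible. As $x$ and $x'$ are independent, the nonzero functions $l_i$ therefore fall into exactly two proportionality classes. This means that $x,x'\in\spn\{u,v\}$ for two nonzero vectors $u,v\in\ell^p$ with disjoint supports. Then $Jx$ and $Jx'$ lie in $\spn\{Ju,Jv\}$ and form a basis of it. So $Ju,Jv\in\rge A^*$, contrary to the choice of $A$.

Thus every convex subset of $S_A$ lies on a line through the origin. Since $A$ is injective, the same holds for $\dom\partial\mu_A=A(S_A)$. This set is dense in the infinite-dimensional space $\rge A$, so it is not nearly convex. $\h$

\medskip
The first example shows that, in Theorem~\ref{main}, the near convexity of the function $\nu_A$ cannot be replaced by that of its domain.

\begin{Example}{\rm Let $\chi\colon\R\to\R$ be a smooth function with support in $[-1,1]$ and $\chi(0)=1$. On $X=\ell^2$ define
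\begin{equation*}
\ph(x)=\tfrac12\|x\|^2+\epsilon\chi(\|x\|^2)x_1.
\end{equation*}
For small $\epsilon>0$, the Hessian of $\ph$ is within $1/2$ of the identity, so $\ph$ is regular. It is not ellipsoidal, because its large sublevel sets are balls centered at $0$ while $J0\ne0$. Nevertheless, $\dom\partial\mu_A$ is nearly convex for every $A$.

To see this, put $R=\rge A^*$. If $R$ is closed, then $R=(\ker A)^\perp$ contains the gradient at every solution of \eqref{P}, and $\dom\partial\mu_A=\rge A$. Otherwise, choose a unit vector $e\in\overline R\setminus R$ and consider the nonempty affine set $C=\{x\in R\;|\;\la e,x\ra=2\}$. We have $Jx=x$ on $C$, so $C\subset S_A$. If $y^*$ is constant on $A(C)$, then $A^*y^*$ vanishes on $R\cap e^\perp$, so $A^*y^*-se\perp R$ for some $s\in\R$. This vector lies in $\overline R$, whence $A^*y^*=se$. Since $e\notin R$, we get $s=0$, and $y^*$ vanishes on $\rge A$. By the Hahn--Banach theorem, the affine set $A(C)\subset\dom\partial\mu_A$ is dense in $\rge A$.}
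\end{Example}

The second example shows that the implication from (d) to (a) in Theorem~\ref{main} fails for nondifferentiable objectives, even strongly convex ones.

\begin{Example}{\rm On $X=\ell^2$ let $X_k=\spn\{e_1,\dots,e_k\}$, and consider the continuous strongly convex function
\begin{equation*}
\ph(x)=\tfrac12\|x\|^2+\sum_{k=1}^\infty2^{-k}\dist(x,X_k).
\end{equation*}
Its minimizer is $0$, and $\ph(te_1)=t^2/2$, $\ph(te_2)=t^2/2+|t|/2$. Neither of these functions of $t$ is obtained from the other by rescaling $t$, so $\ph$ is not ellipsoidal.

Let $A$ be injective, so that $\mu_A(Ax)=\ph(x)$ and $\rge A^*$ is dense. For $x\in X_k$, the set $\partial\ph(x)$ contains $v+2^{-k}(\B\cap X_k^\perp)$ for some $v$. A dense linear subspace meets each closed affine subspace of finite codimension in a dense subset of it. Hence $\partial\ph(x)\cap\rge A^*\ne\emptyset$, which gives $Ax\in\dom\partial\mu_A$. By the continuity of $\ph$, the linear subspace $A(\bigcup_kX_k)$ satisfies the condition of Lemma~\ref{crit}. Thus $\nu_A$ is nearly convex for every injective $A$, and in particular for a residual set of compact operators.}
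\end{Example}

We do not know whether Theorem~\ref{main} remains true when $J$ is only assumed to be a homeomorphism.

\end{document}
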